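\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ito}{I\times\Omega}
\newcommand{\ovl}{\overline{l}}
\newcommand{\vth}{\varphi_{\tau h}}
\newcommand{\dth}{d_{\tau h}}
\newcommand{\Sth}{S_{\tau h}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title[Semialgebraic Lipschitz maps and non-smooth PDE-ODE systems]{Semialgebraic Lipschitz maps preserve $H^s$ for $0<s<\frac32$, with a priori error estimates for non-smooth PDE-ODE systems and their optimal control}
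\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Error estimates of order $h^{\frac32-\varepsilon}$ for a simplified gradient enhanced damage model rest on the boundedness of the scalar $\max$-operator on $H^s$ for $s<\frac32$. We prove that every semialgebraic Lipschitz map, in any number of variables, has this property. More generally, a Lipschitz map that is definable in a polynomially bounded o-minimal structure and vanishes at the origin induces a bounded and continuous Nemytskii operator on $B^s_{p,q}$ for $1\le p,q<\infty$ and $0<s<1+\frac1p$. The bound on $s$ is sharp. We apply this to a linear elliptic equation on a convex polytope, coupled with an ODE system whose right-hand side is any definable Lipschitz map. For initial states in $H^2$ and quasi-uniform meshes, the dG(0)cG(1) method converges in $L^2$ with order $\tau+h^{\frac32-\varepsilon}$ for the ODE variable and $\tau+h^{2-\varepsilon}$ for the PDE variable. If, in addition, the desired states are bounded and quadratic growth holds, the optimal controls converge with order $\tau^{\frac12}+h^{1-\varepsilon}$.
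\end{abstract}
\maketitle

\section{Introduction}

This paper deals with the spatial regularity and the finite element approximation of systems in which an elliptic equation is coupled to a non-smooth ODE at each point of a domain $\Omega$. Our model problem is the minimization of
\[J(\varphi,d,l)=\frac12\Vert\varphi-\varphi_d\Vert^2_{L^2(\ito)}+\frac12\Vert d-d_d\Vert^2_{L^2(\ito)}+\frac{\alpha_l}{2}\Vert\partial_t l\Vert^2_{L^2(\ito)}\]
over controls with $l(0)=0$, subject to
\begin{align}
-\alpha\Delta\varphi(t)+\beta\varphi(t)&=\beta d(t)+l(t)&&\text{in }\Omega,\label{eq:begin}\\
\varphi(t)&=0&&\text{on }\partial\Omega,\\
\partial_t d(t)&=f(\varphi(t),d(t))&&\text{a.e. in }\Omega,\label{eq:ode}\\
d(0)&=d_0\label{eq:end}
\end{align}
for $t\in I=(0,T)$. The states $\varphi,d$ and the control $l$ take values in $\R^n$, and $f$ is Lipschitz continuous.

Holtmannsp\"otter and R\"osch \cite{HR20} studied the case
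\begin{equation}\label{eq:max}
n=1,\qquad f(\varphi,d)=\frac1\delta\max\{\beta(\varphi-d)-r,0\},
\end{equation}
a simplified viscous version of the damage model in \cite{DH08}. For the dG(0)cG(1) method they obtained the order $\tau+h^s$ for the states and, under quadratic growth, $\tau^{\frac12}+h^{\frac s2}$ for the controls, where $s<\frac32$. Lipschitz continuity of $f$ alone would only allow $s\le1$. The additional half order comes from the theorem of Bourdaud and Meyer \cite{BM91} and Oswald \cite{O92} that $u\mapsto\max\{u,0\}$ is bounded on $H^s$ for $s<\frac32$.

That theorem concerns a function of one variable. Material laws with several internal variables, such as the damage-plasticity models in \cite{DH11}, lead to non-smooth functions of several variables. Typical ones are projections onto yield sets, eigenvalues and positive parts of matrices. Their singular sets may be curved, may intersect or touch, and may have any codimension. One would like to know which of these laws retain the additional half order.

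We show that all semialgebraic Lipschitz laws do. Our main result, Theorem \ref{thm:main}, states that for every semialgebraic Lipschitz map $F\colon\R^n\to\R^k$ the operator $u\mapsto F(u)-F(0)$ is continuous on $B^s_{p,q}$ and satisfies
\[\Vert F(u)-F(0)\Vert_{B^s_{p,q}}\le C\Vert u\Vert_{B^s_{p,q}},\qquad 1\le p,q<\infty,\quad 0<s<1+\tfrac1p .\]
The case $p=q=2$ is that of $H^s$. The same holds for Lipschitz maps definable in a polynomially bounded o-minimal structure. We assume no convexity, and nothing about the way in which $u$ meets the singular set of $F$.

The proof rests on a geometric inequality, Theorem \ref{thm:segment}. For scalar $F$, the slope of $t\mapsto F(a+t(b-a))$ varies on $[0,1]$ by at most
\[C\sum_{v}\frac{|v(a)-v(b)|^2}{|v(a)|+|v(b)|}.\]
The sum runs over finitely many functions $v$ that do not depend on $a$ and $b$. Each of them is a linear function minus a semialgebraic Lipschitz function of $n-1$ variables. This permits an induction on the number of variables.

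As a consequence, the rates of \cite{HR20} extend to all such $f$, on convex polytopes with quasi-uniform meshes. The case $p=1$ improves two of these rates when $d_0\in H^2(\Omega)$. The state $\varphi$ converges with spatial order $2-\varepsilon$, in agreement with the experiments in \cite{HR20}. For bounded $d_d$ and under quadratic growth, the controls converge with spatial order $1-\varepsilon$ instead of $\frac34-\varepsilon$. We do not claim that the rates for the controls are optimal, and all constants depend on $f$, hence on the viscosity.

We now discuss earlier work. Composition operators on spaces of fractional smoothness are treated in \cite{RS96,BS11}. For $s>1$, non-smooth functions of one variable are covered by \cite{BM91,O92,BK95}, and functions with bounded Hessian are studied in \cite{ST98}. Some functions of several variables, for instance finite maxima of affine functions, reduce to the scalar case. We know of no previous result for general semialgebraic maps in this range. Musina and Nazarov \cite{MN17} record the continuity of $u\mapsto|u|$ on $H^s$, $1<s<\frac32$, as an open problem. It is a special case of Theorem \ref{thm:main}. Our geometric arguments are related to the derivative estimates behind Lipschitz stratifications \cite{P94,NV16}. They use the Lipschitz cell decompositions of \cite{KP06,Pa08}, and they borrow the definable selection of almost extremal points from the proof of the Yomdin--Gromov lemma in \cite{PW06}. On the numerical side, a linear version of our system is analyzed in \cite{HRV20}. Our passage from state errors to control errors follows \cite{HR20}; see also \cite{MT13} for the obstacle problem.

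Section 2 contains the geometric inequality, and Section 3 the main theorem. In Section 4 we derive regularity and error estimates for \eqref{eq:begin}--\eqref{eq:end}. The control problem is the subject of Section 5. The final section gives examples, including viscoplasticity, and discusses sharpness.

\section{Properties of tame Lipschitz functions}

We fix a polynomially bounded o-minimal structure on the real field and call a set or map \emph{tame} if it is definable in this structure. Semialgebraic sets and maps are always tame, and the reader may take ``tame'' to mean ``semialgebraic'' throughout. The globally subanalytic sets are another admissible choice. A family is tame if it is tame jointly in the variable and the parameter. Lipschitz continuity is always meant globally.

\begin{definition}
A \emph{graph function} on $\R^n$ is a function $v(x)=e\cdot x-\xi(\pi x)$, where $|e|=1$, $\pi$ is the orthogonal projection onto $e^\perp$, and $\xi\colon e^\perp\to\R$ is tame and Lipschitz.
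\end{definition}

For $n=1$ these are the functions $\pm x-c$. If $v'$ is a graph function on $e^\perp$, then $v'\circ\pi$ is one on $\R^n$, and we identify the two. The following facts are known.

\begin{lemma}\label{lem:tame}
\begin{itemize}
\item[(i)] Sets and maps defined from tame ones by first-order formulas are tame. This includes derivatives, suprema and distance functions. Every tame family of nonempty sets has a tame selection.
\item[(ii)] The closure of a tame set with empty interior is a null set. A tame function on $\R^n$ is $C^2$ outside a closed tame null set.
\item[(iii)] The members of a tame family of subsets of $\R$ are unions of a uniformly bounded number of points and intervals. The members of a tame family of functions on intervals are $C^1$ and monotone between a uniformly bounded number of break points.
\item[(iv)] A tame function on $(0,\infty)$ grows at most polynomially at infinity.
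\item[(v)] A tame null set in $\R^n$ is covered by the zero sets of finitely many graph functions.
\end{itemize}
\end{lemma}
\begin{proof}
For (i)--(iii) see \cite{D98,DM96}. Item (iv) is the definition of polynomial boundedness. By \cite{KP06,Pa08}, a tame set with empty interior is a finite union of tame pieces on each of which, in suitable orthonormal coordinates, one coordinate is a Lipschitz function $\xi$ of the others. The extension $x'\mapsto\inf_{y'}\{\xi(y')+\operatorname{Lip}(\xi)|x'-y'|\}$ is tame and Lipschitz. This gives (v).
\end{proof}

By (ii), a tame condition that holds almost everywhere holds outside a closed tame null set. Polynomial boundedness enters only through the next lemma.

\begin{lemma}\label{lem:log}
\begin{itemize}
\item[(i)] Let $A\ge0$ and $B\ge1$ be real-valued tame functions on a tame set with $A\le C(1+\log B)$ for some $C>0$. Then $A$ is bounded.
\item[(ii)] Let $(\phi_a)_a$ be a tame family of nowhere vanishing functions on intervals. There is a constant $C$ such that, for all $a$ and all $\lambda>0$, the set $\{t:|\phi_a'(t)|\ge\lambda|\phi_a(t)|\}$ has measure at most $C/\lambda$.
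\end{itemize}
\end{lemma}
\begin{proof}
If $A$ were unbounded, then $t\mapsto\inf\{B(x):A(x)\ge t\}$ would be a finite tame function bounded below by $e^{t/C-1}$. This contradicts Lemma \ref{lem:tame}(iv).

Up to finitely many points, the set in (ii) consists of a uniformly bounded number of open intervals on which $\phi_a$ is $C^1$. On each of them $\phi_a'/\phi_a$ has one sign. Hence every compact subinterval $[t_1,t_2]$ satisfies
\[\lambda(t_2-t_1)\le\log\max\left\{\frac{|\phi_a(t_1)|}{|\phi_a(t_2)|},\frac{|\phi_a(t_2)|}{|\phi_a(t_1)|}\right\}.\]
Part (i), on the tame set of all such $(a,\lambda,t_1,t_2)$, shows that $\lambda(t_2-t_1)$ is bounded.
\end{proof}

Next we bound logarithmic derivatives of tame functions, direction by direction, by those of $n$ independent graph functions.

\begin{lemma}\label{lem:frame}
Let $G_1,\dots,G_k\colon\R^n\to\R\setminus\{0\}$ be tame. There are a finite set $\V$ of graph functions and a constant $C$ with the following property. For almost every $x$ there are $v_1,\dots,v_n\in\V$ such that $|\det(\nabla v_1(x),\dots,\nabla v_n(x))|=1$ and
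\begin{equation}\label{eq:frame}
\frac{|\nabla G_i(x)\cdot z|}{|G_i(x)|}\le C\sum_{j=1}^n\frac{|\nabla v_j(x)\cdot z|}{|v_j(x)|}\qquad\forall z\in\R^n,\ i=1,\dots,k.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: An isotropic bound.} Put $\chi_{i\nu}=\partial_\nu G_i/G_i$. Choose a nonempty closed tame null set $Z$ outside of which all $G_i$ are $C^2$ and all $\chi_{i\nu}$ and $\partial_\nu\chi_{i\nu}$ have locally constant sign in $\{-1,0,1\}$. Let $x\notin Z$ and $R=\operatorname{dist}(x,Z)$. The function $t\mapsto|\chi_{i\nu}(x+te_\nu)|$ is monotone on $(-R,R)$. It is therefore at least $|\chi_{i\nu}(x)|$ on an interval of length $R$. Lemma \ref{lem:log}(ii), applied to the family $t\mapsto G_i(x+te_\nu)$, yields $R|\chi_{i\nu}(x)|\le C$.

Cover $Z$ by the zero sets of a finite set $\V_0$ of graph functions. Some $v\in\V_0$ vanishes at a point of $Z$ nearest to $x$, and so $|v(x)|\le CR$. For $v\in\V_0$, let $U_v$ be the set of all $x\notin Z$ near which $v$ is $C^1$ and at which
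\[v(x)\ne0,\qquad|v(x)|\,|\nabla G_i(x)|<C_0|G_i(x)|\quad\text{for all }i.\]
These sets are open and tame. For $C_0$ large they cover almost all of $\R^n$. This proves the lemma for $n=1$.

Now let $n\ge2$ and assume the lemma in dimension $n-1$. It suffices to treat one set $U_v$. After an orthogonal change of coordinates, $v(x)=x_n-\xi(x')$ with $x=(x',x_n)$. Set
\[W=\{(x',y):(x',\xi(x')+y)\in U_v\},\qquad g_i(x',y)=G_i(x',\xi(x')+y).\]
On the open set $W$ the functions $g_i$ are $C^1$, and we have $y\ne0$ and $|y\,\partial_yg_i|\le C_0|g_i|$. Let $\theta$ be a function of $x'$ whose graph lies in $W$, and let $\psi=g_i(\cdot,\theta(\cdot))$. Wherever $\theta$ has a derivative in the direction $z'$, the chain rule gives
\begin{equation}\label{eq:chain}
\frac{|\nabla' g_i\cdot z'|}{|g_i|}(x',\theta(x'))\le\frac{|\partial_{z'}\psi(x')|}{|\psi(x')|}+C_0\frac{|\partial_{z'}\theta(x')|}{|\theta(x')|}.
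\end{equation}
Here $\nabla'$ is the gradient in $x'$. For $x'$ in the projection $W'$ of $W$ we define
\[S_i(x')=\left\{\frac{\nabla'g_i(x',y)}{g_i(x',y)}:(x',y)\in W\right\}\subset\R^{n-1}.\]

\emph{Step 2: $S_i(x')$ is bounded for almost every $x'\in W'$.} Suppose not. By Lemma \ref{lem:tame}(ii), there is an index $\nu$ such that the $\nu$-th component is unbounded on $S_i(x')$ for all $x'$ in a nonempty open set. This set contains a segment $\Gamma$ of positive length parallel to $e_\nu$. Select a tame family $(\theta_\lambda)_{\lambda>0}$ of functions on $\Gamma$, with graphs in $W$, such that
\[|\partial_\nu g_i|\ge(1+C_0)\lambda|g_i|\quad\text{at }(x',\theta_\lambda(x')).\]
Let $\psi_\lambda=g_i(\cdot,\theta_\lambda(\cdot))$. By \eqref{eq:chain}, at all but finitely many points of $\Gamma$ we have $|\psi_\lambda'|\ge\lambda|\psi_\lambda|$ or $|\theta_\lambda'|\ge\lambda|\theta_\lambda|$. Lemma \ref{lem:log}(ii) bounds the length of $\Gamma$ by $C/\lambda$ for every $\lambda$, a contradiction.

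\emph{Step 3: Reduction of the dimension.} A nonempty bounded set $S\subset\R^{n-1}$ contains $n-1$ points, not necessarily distinct, of which every element of $S$ is a linear combination with coefficients in $[-2,2]$. To see this, choose from $S$ a basis of its span whose volume is at least half the supremum of such volumes, and apply Cramer's rule.

This property of the $n-1$ points is a first-order condition. We may therefore select tame functions $\theta_{i1},\dots,\theta_{i,n-1}$, defined almost everywhere in $W'$ and with graphs in $W$, such that the vectors $(\nabla'g_i/g_i)(x',\theta_{ij}(x'))$ have it for $S=S_i(x')$. Put $\psi_{ij}=g_i(\cdot,\theta_{ij}(\cdot))$, and extend all $\theta_{ij}$ and $\psi_{ij}$ by $1$. We apply the induction hypothesis to these finitely many nowhere vanishing functions. Together with \eqref{eq:chain}, it provides for almost every $x'\in W'$ graph functions $v_1,\dots,v_{n-1}$ on $\R^{n-1}$, taken from a fixed finite set, whose gradients at $x'$ have determinant $\pm1$ and for which
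\[|\zeta\cdot z'|\le C\sum_{j=1}^{n-1}\frac{|\nabla'v_j(x')\cdot z'|}{|v_j(x')|}\qquad\forall\zeta\in\bigcup_iS_i(x'),\ z'\in\R^{n-1}.\]
Take $v_n=v$. Since $G_i(x)=g_i(x',v(x))$, we have
\[\nabla G_i\cdot z=\nabla'g_i\cdot z'+\partial_yg_i\,(\nabla v\cdot z),\]
and \eqref{eq:frame} follows almost everywhere in $U_v$. The matrix of the $n$ gradients is block triangular with $\partial_nv=1$, so its determinant is $\pm1$.
\end{proof}

The symmetry of the Hessian turns this into a second order estimate.

\begin{proposition}\label{prop:hessian}
Let $F\colon\R^n\to\R$ be tame and Lipschitz. There are a finite set $\V$ of graph functions and a constant $C$ such that, for almost every $x$,
\begin{equation}\label{eq:hessian}
|z\cdot\nabla^2F(x)z|\le C\sum_{v\in\V}\frac{|\nabla v(x)\cdot z|^2}{|v(x)|}\qquad\forall z\in\R^n.
\end{equation}
\end{proposition}
\begin{proof}
Let $L>0$ be a Lipschitz constant of $F$. We apply Lemma \ref{lem:frame} to $G_i=2L+\partial_iF$, setting $G_i=2L$ where the derivative does not exist. Thus $L\le G_i\le3L$. Fix a point $x$ at which the lemma applies and near which $F$ is $C^2$, and let $H=\nabla^2F(x)$. Let $b_1,\dots,b_n$ be the basis dual to $\nabla v_1(x),\dots,\nabla v_n(x)$. These gradients are uniformly bounded and have determinant $\pm1$, so $|b_j|\le C$. The choice $z=b_j$ in \eqref{eq:frame} gives $|Hb_j|\le C/|v_j(x)|$. As $H$ is symmetric,
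\[|b_i\cdot Hb_j|\le C\min\left\{\frac1{|v_i(x)|},\frac1{|v_j(x)|}\right\}\le\frac{C}{\sqrt{|v_i(x)v_j(x)|}}.\]
It remains to insert $z=\sum_j(\nabla v_j(x)\cdot z)b_j$ and use the Cauchy--Schwarz inequality.
\end{proof}

We want to integrate \eqref{eq:hessian} along segments. For a Lipschitz function $F$ and $a,b\in\R^n$ we write
\[F_{ab}(t)=F(a+t(b-a)),\qquad O_F(a,b)=\operatorname*{ess\,sup}_{(0,1)}F_{ab}'-\operatorname*{ess\,inf}_{(0,1)}F_{ab}'.\]
Equivalently, $O_F(a,b)$ is the diameter of the set of difference quotients of $F_{ab}$ on $[0,1]$. Hence $O_F$ is lower semicontinuous, and it is tame if $F$ is. We also put
\[\Psi(y_1,y_2)=\frac{|y_1-y_2|^2}{|y_1|+|y_2|},\qquad\Psi(0,0)=0.\]
This function is bounded by $|y_1-y_2|$ and has Lipschitz constant at most $3$ in each variable.

\begin{theorem}\label{thm:segment}
Let $F\colon\R^n\to\R$ be tame and Lipschitz. There are a finite set $\V$ of graph functions and a constant $C$ such that
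\begin{equation}\label{eq:segment}
O_F(a,b)\le C\sum_{v\in\V}\Psi(v(a),v(b))\qquad\forall a,b\in\R^n.
\end{equation}
\end{theorem}
\begin{proof}
We use induction on $n$. For $n=0$ the function is constant and there is nothing to prove. Let $n\ge1$, let $L$ be a Lipschitz constant of $F$, and let $\V_1$ be the set from Proposition \ref{prop:hessian}. Choose a closed tame null set $Z$ outside of which $F$ is $C^2$, all $v\in\V_1$ are $C^1$ and nonzero, and \eqref{eq:hessian} holds. Enlarge $\V_1$ to a finite set $\V_2$ of graph functions whose zero sets cover $Z$.

For $v(x)=e\cdot x-\xi(\pi x)$ in $\V_2$, define $F^v(x)=F(\pi x+\xi(\pi x)e)$. Then $|F-F^v|\le L|v|$. We introduce the tame function
\[Q=Q(a,b)=\sum_{v\in\V_2}\big(\Psi(v(a),v(b))+O_v(a,b)+O_{F^v}(a,b)\big).\]
The function $F^v$ is a tame Lipschitz function of $\pi x$, and $O_v(a,b)=O_\xi(\pi a,\pi b)$. By the induction hypothesis, $Q$ is bounded by a sum as in \eqref{eq:segment}. Such a sum is continuous, and $O_F$ is lower semicontinuous. It is therefore enough to prove $O_F\le CQ$ for almost all $(a,b)$.

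By Fubini's theorem and Lemma \ref{lem:tame}(iii), we may assume that $a+t(b-a)\in Z$ for only finitely many $t\in[0,1]$, and that their number is uniformly bounded. We will bound by $CQ$ both the jump of $F_{ab}'$ at each of these times and its oscillation on each of the remaining intervals.

\emph{Step 1: Graph functions on the segment.} Let $v\in\V_2$ and $w=v_{ab}$. Denote by $\Lambda$ the Lipschitz constant of $w$ on $[0,1]$, and let $\mu=\min_{[0,1]}|w|$. We claim that $\Lambda^2\le8Q(\Lambda+\mu)$. This is clear if $O_v(a,b)\ge\Lambda/2$. Otherwise $|w(1)-w(0)|\ge\Lambda-O_v(a,b)\ge\Lambda/2$, while $|w(0)|+|w(1)|\le2(\Lambda+\mu)$. The claim then follows from $\Psi(w(0),w(1))\le Q$. In particular,
\begin{equation}\label{eq:cases}
\Lambda\le16Q\quad\text{if }\mu\le\Lambda,\qquad\qquad\frac{\Lambda^2}{\mu}\le16Q\quad\text{if }\mu>\Lambda.
\end{equation}

\emph{Step 2: The jumps.} Suppose that the segment meets $Z$ at $t_0\in(0,1)$. Then $v_{ab}(t_0)=0$ for some $v\in\V_2$. For this $v$ we have $\mu=0$, so $\Lambda\le16Q$. The derivative of a tame Lipschitz function of one variable is bounded and piecewise monotone. Its one-sided limits therefore exist and equal the one-sided derivatives. Since
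\[|F_{ab}(t)-F^v_{ab}(t)|\le L\Lambda|t-t_0|,\]
the one-sided derivatives of $F_{ab}$ and $F^v_{ab}$ at $t_0$ differ by at most $L\Lambda$. The jump of $F_{ab}'$ is thus at most $2L\Lambda+O_{F^v}(a,b)\le CQ$ in modulus.

\emph{Step 3: The smooth pieces.} Suppose that the segment avoids $Z$ for $t\in[t_1,t_2]\subset[0,1]$, and put
\[B=\max_{v\in\V_1}\frac{\max_{[t_1,t_2]}|v_{ab}|}{\min_{[t_1,t_2]}|v_{ab}|}.\]
Let $w=v_{ab}$ with $v\in\V_1$. If $\mu>\Lambda$, then $\int_{t_1}^{t_2}|w'|^2/|w|\,dt\le16Q$ by \eqref{eq:cases}. If $\mu\le\Lambda$, then
\[\int_{t_1}^{t_2}\frac{|w'|^2}{|w|}\,dt\le16Q\int_{t_1}^{t_2}\big|(\log|w|)'\big|\,dt\le CQ\log B,\]
because $w$ has a uniformly bounded number of intervals of monotonicity. Integration of \eqref{eq:hessian} now gives
\[|F_{ab}'(t_2)-F_{ab}'(t_1)|\le CQ(1+\log B).\]
This settles the case $Q=0$. The admissible tuples $(a,b,t_1,t_2)$ with $Q>0$ form a tame set, on which $A=|F_{ab}'(t_2)-F_{ab}'(t_1)|/Q$ and $B$ are tame. By Lemma \ref{lem:log}(i), $A$ is bounded. This removes the logarithm and completes the proof.
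\end{proof}

\section{Mapping properties of the Nemytskii operator}

In this section $N\ge1$ and $1\le p,q<\infty$. For a function $u$ on $\R^N$ and $\eta\in\R^N$ we set
\[\Delta^2_\eta u(x)=u(x+\eta)-2u(x)+u(x-\eta),\qquad\omega_u(\eta)=\Vert\Delta^2_\eta u\Vert_{L^p(\R^N)}.\]
For $0<s<2$ the Besov space $B^s_{p,q}(\R^N)$ is normed by
\[\Vert u\Vert_{B^s_{p,q}}=\Vert u\Vert_{L^p}+[\omega_u],\qquad[\omega]=\left(\int_{\R^N}\frac{\omega(\eta)^q}{|\eta|^{N+sq}}\,d\eta\right)^{\frac1q},\]
see \cite{RS96}. On a bounded Lipschitz domain, $B^s_{p,q}(\Omega)$ is the space of restrictions with the quotient norm. We abbreviate $B^s_p=B^s_{p,p}$. Then $B^s_2=H^s$, and $B^s_p=W^{s,p}$ for $s\ne1$. Spaces of vector-valued functions are denoted by the same symbols.

Our first lemma controls the terms on the right of \eqref{eq:segment}. It is an inequality of Marchaud type. The comparison with piecewise affine functions in its proof is in the spirit of \cite{O92}.

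\begin{lemma}\label{lem:psi}
Let $0<\kappa<1+\frac1p$, and let $w\colon\R^N\to\R$ differ from a constant by a function in $L^p(\R^N)$. Then
\[\Theta_w(\eta):=\Vert\Psi(w,w(\cdot+\eta))\Vert_{L^p(\R^N)}\le C\sum_{k=0}^\infty2^{-k\kappa}\omega_w(2^k\eta)\]
with a constant that depends only on $p$ and $\kappa$.
\end{lemma}
\begin{proof}
Let $K\ge2$ be an integer. We first show that every arithmetic progression $y_j=y_0+jD$ satisfies
\begin{equation}\label{eq:affine}
\sum_{j=0}^{K-1}\Psi(y_j,y_{j+1})\le C_1\frac{\log K}{K}\Psi(y_0,y_K)
\end{equation}
with an absolute constant $C_1$. We may assume $D\ne0$. With $A=|y_0|+|y_K|$ we have $\Psi(y_0,y_K)=K^2D^2/A$.

If $A\ge2K|D|$, then $2|y_j|\ge A-K|D|\ge A/2$ for $0\le j\le K$. The sum is then at most $2KD^2/A=2\Psi(y_0,y_K)/K$. If $A<2K|D|$, then $|D|\le2\Psi(y_0,y_K)/K$. Moreover, $|y_j|+|y_{j+1}|\ge\max\{|D|,|y_j+y_{j+1}|\}$, and the $K$ numbers $y_j+y_{j+1}$ are spaced $2|D|$ apart. Comparison with the harmonic series bounds the sum by $C|D|\log K$. This proves \eqref{eq:affine}.

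Now let $w_j=w(x+j\eta)$, and let $(y_j)$ be the progression with $y_0=w_0$ and $y_K=w_K$. Summing second differences twice, we find
\[\max_{0\le j\le K}|w_j-y_j|\le K\sum_{i=1}^{K-1}|\Delta^2_\eta w(x+i\eta)|.\]
The $\ell^p$-norm is bounded by the $\ell^1$-norm. Thus \eqref{eq:affine} and the Lipschitz continuity of $\Psi$ imply
\[\Big(\sum_{j=0}^{K-1}\Psi(w_j,w_{j+1})^p\Big)^{\frac1p}\le C_1\frac{\log K}{K}\Psi(w_0,w_K)+6K^2\sum_{i=1}^{K-1}|\Delta^2_\eta w(x+i\eta)|.\]
The $L^p$-norm of the left-hand side with respect to $x$ equals $K^{1/p}\Theta_w(\eta)$. Fix a power $K$ of $2$ so large that $C_1K^{-1-1/p}\log K\le K^{-\kappa}$. Then
\[\Theta_w(\eta)\le K^{-\kappa}\Theta_w(K\eta)+6K^3\omega_w(\eta).\]
The function $\Theta_w$ is bounded, since $\Theta_w(\eta)\le\Vert w(\cdot+\eta)-w\Vert_{L^p}$. Iteration gives the assertion.
\end{proof}

\begin{proposition}\label{prop:modulus}
Let $F\colon\R^n\to\R$ be tame and Lipschitz, and let $0<\kappa<1+\frac1p$. There is a constant $C$ such that
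\begin{equation}\label{eq:modulus}
\omega_{F(u)}(\eta)\le C\sum_{k=0}^\infty2^{-k\kappa}\omega_u(2^k\eta)\qquad\forall u\in L^p(\R^N;\R^n),\ \eta\in\R^N.
\end{equation}
\end{proposition}
\begin{proof}
We argue by induction on $n$, the case $n=0$ being trivial. A graph function is a linear function minus a tame Lipschitz function of $n-1$ linear coordinates. So the induction hypothesis yields \eqref{eq:modulus} for all graph functions on $\R^n$.

With $a=u(x-\eta)$, $b=u(x+\eta)$ and a Lipschitz constant $L$ of $F$ we have
\begin{align*}
|\Delta^2_\eta F(u)(x)|&\le\big|F(a)-2F(\tfrac{a+b}2)+F(b)\big|+L|\Delta^2_\eta u(x)|\\
&\le\tfrac12O_F(a,b)+L|\Delta^2_\eta u(x)|.
\end{align*}
Theorem \ref{thm:segment} therefore gives
\[\omega_{F(u)}(\eta)\le C\sum_{v\in\V}\Theta_{v(u)}(2\eta)+L\omega_u(\eta).\]
Choose $\kappa<\kappa'<1+\frac1p$. As $v(u)-v(0)\in L^p$, we may apply Lemma \ref{lem:psi} with the exponent $\kappa'$ and then \eqref{eq:modulus} for $v$. We obtain
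\[\Theta_{v(u)}(2\eta)\le C\sum_{i,j\ge0}2^{-i\kappa'-j\kappa}\omega_u(2^{i+j+1}\eta)\le C\sum_{k\ge1}2^{-k\kappa}\omega_u(2^k\eta),\]
where the last step uses $\sum_i2^{-i(\kappa'-\kappa)}<\infty$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $F\colon\R^n\to\R^k$ be tame and Lipschitz, let $1\le p,q<\infty$ and $0<s<1+\frac1p$. Let $\Omega$ be $\R^N$ or a bounded Lipschitz domain. Then $u\mapsto F(u)-F(0)$ maps $B^s_{p,q}(\Omega;\R^n)$ continuously into $B^s_{p,q}(\Omega;\R^k)$, and
\begin{equation}\label{eq:main}
\Vert F(u)-F(0)\Vert_{B^s_{p,q}(\Omega)}\le C\Vert u\Vert_{B^s_{p,q}(\Omega)}
\end{equation}
with a constant $C$ independent of $u$. In particular, this holds on $H^s(\Omega)$ for $0<s<\frac32$.
\end{theorem}
\begin{proof}
We may assume that $F$ is scalar with $F(0)=0$ and Lipschitz constant $L$. First let $\Omega=\R^N$. Fix $s<\kappa<1+\frac1p$ and denote the right-hand side of \eqref{eq:modulus} by $R_u(\eta)$. Since $[\omega_u(2^j\,\cdot)]=2^{js}[\omega_u]$, we have $[R_u]\le C[\omega_u]$. Together with $|F(u)|\le L|u|$, this proves \eqref{eq:main}.

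Let $u_i\to u$ in $B^s_{p,q}$. The function $\omega_{F(u_i)-F(u)}$ is bounded by $4L\Vert u_i-u\Vert_{L^p}$. It is also bounded by $R_{u_i}+R_u\le2R_u+R_{u_i-u}$. Consequently,
\[[\omega_{F(u_i)-F(u)}]\le\big[\min\{4L\Vert u_i-u\Vert_{L^p},2R_u\}\big]+[R_{u_i-u}].\]
The first term tends to zero by dominated convergence. The second is at most $C[\omega_{u_i-u}]$. Hence $F(u_i)\to F(u)$ in $B^s_{p,q}$.

On a domain, \eqref{eq:main} follows by applying the estimate to extensions of $u$. For continuity, fix an extension of $u$ and add to it extensions of $u_i-u$ whose norms tend to zero.
\end{proof}

\begin{remark}
For bounded $u$ it suffices that $F$ is tame and Lipschitz on a closed ball centered at the origin that contains the values of $u$. One composes $F$ with the projection onto that ball. Material parameters in $B^s_{p,q}(\Omega)$ are covered by regarding them as further components of $u$.
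\end{remark}

\section{Numerical analysis of the coupled system}

\subsection{Spatial regularity}
We write $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_{\ito}$ for the norms of $L^2(\Omega)$ and $L^2(\ito)$. The regularity result is stated in a form that will also serve in Section 6.

\begin{proposition}\label{prop:ode}
Let $\Omega$ be a bounded Lipschitz domain, $1\le p<\infty$, $0<s<1+\frac1p$ and $X=B^s_p(\Omega)$. Let $f\colon\R^k\times\R^n\to\R^n$ be tame and Lipschitz. Let $\mathcal K\colon L^p(\Omega;\R^n)\to L^p(\Omega;\R^k)$ be a bounded linear operator that is also bounded from $X$ to $X$. If $d_0\in X$ and $g\in L^2(I;X)$, then the unique solution $d\in H^1(I;L^p(\Omega))$ of
\[\partial_td=f(\mathcal Kd+g,d),\qquad d(0)=d_0,\]
satisfies $\Vert d\Vert_{H^1(I;X)}\le CR$, where $R=1+\Vert d_0\Vert_X+\Vert g\Vert_{L^2(I;X)}$.
\end{proposition}
\begin{proof}
The right-hand side is Lipschitz in $d\in L^p(\Omega)$. Hence the solution exists, is unique, and is the limit in $C(\overline I;L^p(\Omega))$ of the Picard iterates $d^j$ with $d^0=d_0$. By Theorem \ref{thm:main}, the iterates belong to $C(\overline I;X)$ and satisfy
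\[\Vert d^{j+1}(t)\Vert_X\le CR+C\int_0^t\Vert d^j(t')\Vert_X\,dt'\]
with some $C\ge1$. Induction gives $\Vert d^j(t)\Vert_X\le CRe^{Ct}$.

The norm of $X$ is lower semicontinuous under convergence in $L^p(\Omega)$. Indeed, a bounded sequence of extensions has a subsequence converging almost everywhere, and Fatou's lemma applies. Thus $\Vert d(t)\Vert_X\le CRe^{Ct}$. For the same reason $t\mapsto\Vert d(t)-y\Vert_X$ is lower semicontinuous for each $y\in X$. As $X$ is separable, $d$ is strongly measurable with values in $X$. The ODE and Theorem \ref{thm:main} now bound $\partial_td$ in $L^2(I;X)$.
\end{proof}

For the rest of this section and the next we work in the following setting.

\begin{assumption}\label{ass:setting}
The domain $\Omega\subset\R^N$, $N\in\{2,3\}$, is a bounded convex polygon or polyhedron, $\alpha,\beta,T>0$, and $d_0\in L^2(\Omega)$. The map $f\colon\R^n\times\R^n\to\R^n$ is tame and Lipschitz.
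\end{assumption}

The solution operator $\G$ of $-\alpha\Delta+\beta$ with homogeneous Dirichlet conditions is bounded from $L^2(\Omega)$ to $H^2(\Omega)$. Inserting $\varphi=\G(\beta d+l)$ into \eqref{eq:ode} gives a Lipschitz ODE in $L^2(\Omega)$. So \eqref{eq:begin}--\eqref{eq:end} has a unique solution $S(l)=(\varphi,d)$ for each $l\in L^2(\ito)$, and $S$ is Lipschitz in the norms of $L^2(\ito)$.

\begin{corollary}\label{cor:regularity}
Let Assumption \ref{ass:setting} hold. Let $1\le p\le2$, $0<s<1+\frac1p$, $d_0\in B^s_p(\Omega)$ and $l\in H^1(I;L^2(\Omega))$. Then
\[\Vert\varphi\Vert_{L^\infty(I;H^2(\Omega))}+\Vert d\Vert_{W^{1,\infty}(I;L^2(\Omega))}+\Vert d\Vert_{H^1(I;B^s_p(\Omega))}\le CR,\]
where $R=1+\Vert d_0\Vert+\Vert d_0\Vert_{B^s_p(\Omega)}+\Vert l\Vert_{H^1(I;L^2(\Omega))}$.
\end{corollary}
\begin{proof}
The first two terms are bounded by Gronwall's inequality and elliptic regularity. Since $H^2(\Omega)\hookrightarrow B^s_p(\Omega)$, Proposition \ref{prop:ode} applies with $\mathcal K=0$ and $g=\varphi$.
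\end{proof}

\subsection{Discretization in time and space}
We use the dG(0)cG(1) method of \cite{HR20}. Let $0=t_0<\dots<t_M=T$, $I_m=(t_{m-1},t_m]$, $\tau_m=t_m-t_{m-1}$ and $\tau=\max_m\tau_m$. Take a shape regular and quasi-uniform family of conforming simplicial meshes of size $h\le1$. Let $X_h$ be the space of continuous piecewise linear functions with values in $\R^n$, and let $V_h=X_h\cap H^1_0(\Omega)$. We denote by $P_h$ the $L^2$-projection onto $X_h$ and by $\G_h$ the Galerkin approximation of $\G$ in $V_h$.

The discrete states $\Sth(l)=(\vth,\dth)$ are constant on each $I_m$. With $l_m$ the mean of $l$ over $I_m$, their values are determined by $d_{h,0}=P_hd_0$ and
\begin{equation}\label{eq:scheme}
\varphi_{h,m}=\G_h(\beta d_{h,m}+l_m),\qquad d_{h,m}=d_{h,m-1}+\tau_mP_hf(\varphi_{h,m},d_{h,m}).
\end{equation}
For $\tau$ below a threshold independent of $h$, each step is a fixed point equation for a contraction in $L^2(\Omega)$. The discrete Gronwall inequality then shows that $\Sth$ is Lipschitz in the norms of $L^2(\ito)$, uniformly in $\tau$ and $h$.

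\begin{lemma}\label{lem:fem}
Let $1\le p\le2$ and $0<s<2$. For $g\in L^2(\Omega)$ and $y\in B^s_p(\Omega)$ we have
\begin{alignat*}{2}
\Vert(\G-\G_h)g\Vert&\le Ch^2\Vert g\Vert,&\qquad\Vert\G_hg\Vert&\le C\Vert g\Vert_{L^1(\Omega)},\\
\Vert P_hg\Vert_{L^p(\Omega)}&\le C\Vert g\Vert_{L^p(\Omega)},&\qquad\Vert y-P_hy\Vert_{L^p(\Omega)}&\le Ch^s\Vert y\Vert_{B^s_p(\Omega)}.
\end{alignat*}
\end{lemma}
\begin{proof}
The first estimate is standard \cite{BrS08}. Comparing $\G_hg$ with the nodal interpolant of $\G g$ and using an inverse inequality, we get $\Vert\G_hg\Vert_{L^\infty(\Omega)}\le C(1+h^{2-N/2})\Vert g\Vert$. The second estimate follows because $\G_h$ is self-adjoint. The third is proved in \cite{DDW75}. It implies that $I-P_h$ has norm $\mathcal O(1)$ on $L^p$ and norm $\mathcal O(h^2)$ from $W^{2,p}$ to $L^p$. Real interpolation gives the fourth.
\end{proof}

\begin{theorem}\label{thm:state}
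Under the hypotheses of Corollary \ref{cor:regularity} there are $\tau_0,C>0$, independent of $h$, $l$ and $d_0$, such that for $\tau\le\tau_0$
\[\Vert\varphi-\vth\Vert_{\ito}+\Vert d-\dth\Vert_{L^\infty(I;L^p(\Omega))}\le CR\,(\tau+h^s).\]
\end{theorem}
\begin{proof}
Put $e_m=P_hd(t_m)-d_{h,m}$, so that $e_0=0$. For $t\in I_m$ we split
\begin{align*}
d(t)-d_{h,m}&=(d(t)-d(t_m))+(d(t_m)-P_hd(t_m))+e_m,\\
\varphi(t)-\varphi_{h,m}&=(\G-\G_h)(\beta d(t)+l(t))+\beta\G_h(d(t)-d_{h,m})+\G_h(l(t)-l_m).
\end{align*}
Corollary \ref{cor:regularity} and Lemma \ref{lem:fem} yield
\begin{align}
\Vert d(t)-d_{h,m}\Vert_{L^p(\Omega)}&\le CR(\tau+h^s)+\Vert e_m\Vert_{L^p(\Omega)},\label{eq:errd}\\
\Vert\varphi(t)-\varphi_{h,m}\Vert&\le CR(\tau+h^s)+C\Vert e_m\Vert_{L^p(\Omega)}+C\Vert l(t)-l_m\Vert.\label{eq:errphi}
\end{align}
We integrate \eqref{eq:ode} over $I_m$, apply $P_h$ and subtract \eqref{eq:scheme}. This gives
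\[e_m=e_{m-1}+\int_{I_m}P_h\big(f(\varphi(t),d(t))-f(\varphi_{h,m},d_{h,m})\big)\,dt.\]
By the stability of $P_h$, the Lipschitz continuity of $f$ and $p\le2$,
\[(1-C\tau_m)\Vert e_m\Vert_{L^p(\Omega)}\le\Vert e_{m-1}\Vert_{L^p(\Omega)}+C\tau_mR(\tau+h^s)+C\int_{I_m}\Vert l(t)-l_m\Vert\,dt.\]
Poincar\'e's inequality in time gives $\sum_m\int_{I_m}\Vert l(t)-l_m\Vert^2dt\le\tau^2R^2$. For small $\tau$, the discrete Gronwall inequality therefore implies $\max_m\Vert e_m\Vert_{L^p(\Omega)}\le CR(\tau+h^s)$. The assertion follows from \eqref{eq:errd} and \eqref{eq:errphi}.
\end{proof}

For $d_0\in H^2(\Omega)$ we may take both $p=2$ and $p=1$. For every $\varepsilon>0$ we obtain
\[\Vert d-\dth\Vert_{\ito}\le C_\varepsilon(\tau+h^{\frac32-\varepsilon}),\qquad\Vert\varphi-\vth\Vert_{\ito}\le C_\varepsilon(\tau+h^{2-\varepsilon}).\]

\section{Error estimates for the optimal controls}

Let $\alpha_l>0$ and $\varphi_d,d_d\in L^2(\ito)$, and let $\mathcal T(\varphi,d)$ be the sum of the two tracking terms in $J$. The control space is $\Lc=\{l\in H^1(I;L^2(\Omega)):l(0)=0\}$ with the norm $\Vert l\Vert_\Lc=\Vert\partial_tl\Vert_{\ito}$. The reduced objective is
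\[j(l)=\mathcal T(S(l))+\frac{\alpha_l}2\Vert l\Vert_\Lc^2.\]

\begin{assumption}\label{ass:growth}
There are $\ovl\in\Lc$ and $\gamma,\rho>0$ such that
\[j(l)\ge j(\ovl)+\gamma\Vert l-\ovl\Vert^2_{\ito}\qquad\text{whenever }\Vert l-\ovl\Vert_\Lc\le\rho.\]
Moreover, one of the following holds:
\begin{itemize}
\item[(a)] $0<s<\frac32$ and $d_0\in H^s(\Omega)$;
\item[(b)] $0<s<2$, $d_0\in H^2(\Omega)$ and $d_d\in L^\infty(\ito)$.
\end{itemize}
\end{assumption}

We discretize the control as in \cite{HR20}. For $\sigma=(\tau,h)$, let $\Lc_\sigma$ consist of the $V_h$-valued functions that are constant on each $I_m$. For $l\in\Lc_\sigma$, let $\hat l\in\Lc$ be the function that is piecewise linear in time with $\hat l(t_m)=l|_{I_m}$. Then $\Vert\hat l-l\Vert_{\ito}\le\tau\Vert\hat l\Vert_\Lc$. The discrete objective is
\[j_\sigma(l)=\mathcal T(\Sth(l))+\frac{\alpha_l}2\Vert\hat l\Vert^2_\Lc,\qquad l\in\Lc_\sigma.\]

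\begin{theorem}\label{thm:control}
Let Assumptions \ref{ass:setting} and \ref{ass:growth} hold. For all sufficiently small $\tau$ and $h$ there is a local minimizer $l_\sigma$ of $j_\sigma$ with
\[\Vert\ovl-l_\sigma\Vert_{\ito}\le C(\tau^{\frac12}+h^{\frac s2}),\qquad|j(\ovl)-j_\sigma(l_\sigma)|\le C(\tau+h^s),\]
where $C$ does not depend on $\tau$ and $h$.
\end{theorem}
\begin{proof}
Write $E=\tau+h^s$. We first show that, uniformly on bounded subsets of $\Lc$,
\begin{equation}\label{eq:cost}
|\mathcal T(S(l))-\mathcal T(\Sth(l))|\le CE.
\end{equation}
In case (a) this follows from Theorem \ref{thm:state} with $p=2$. In case (b), the theorem with $p=1$ handles the term containing $\varphi$. The functions $\varphi$ and $d_0$ are bounded, so the pointwise ODE bounds $d$ in $L^\infty(\ito)$. The terms containing $d$ differ by at most
\[\Vert d-\dth\Vert_{L^1(\ito)}\Vert d-d_d\Vert_{L^\infty(\ito)}+\tfrac12\Vert d-\dth\Vert^2_{\ito}.\]
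We apply Theorem \ref{thm:state} with $p=1$ to the first summand, and with $p=2$ and smoothness $1$ to the second. This proves \eqref{eq:cost}.

Let $\Pi\ovl\in\Lc_\sigma$ take on $I_m$ the value of the $L^2$-projection of $\ovl(t_m)$ onto $V_h$. Then $\partial_t\widehat{\Pi\ovl}$ is the orthogonal projection of $\partial_t\ovl$ onto $\Lc_\sigma$. Hence $\Vert\widehat{\Pi\ovl}\Vert_\Lc\le\Vert\ovl\Vert_\Lc$ and $\widehat{\Pi\ovl}\to\ovl$ in $\Lc$. Projecting a control onto $V_h$ does not change the discrete states, and the interpolation in time changes $\ovl$ by $\mathcal O(\tau)$ in $L^2(\ito)$. So \eqref{eq:cost} and the Lipschitz continuity of $\Sth$ give $j_\sigma(\Pi\ovl)\le j(\ovl)+CE$.

For small $\sigma$, the compact set $\{l\in\Lc_\sigma:\Vert\hat l-\ovl\Vert_\Lc\le\rho\}$ contains $\Pi\ovl$. Let $l_\sigma$ minimize $j_\sigma$ on this set. Since $\Vert\hat l_\sigma-l_\sigma\Vert_{\ito}\le C\tau$, the same two facts give $|j(\hat l_\sigma)-j_\sigma(l_\sigma)|\le CE$. Altogether,
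\[j(\ovl)+\gamma\Vert\hat l_\sigma-\ovl\Vert^2_{\ito}\le j(\hat l_\sigma)\le j_\sigma(l_\sigma)+CE\le j(\ovl)+2CE.\]
Both error estimates follow.

This chain also shows that $\hat l_\sigma\to\ovl$ in $L^2(\ito)$ and weakly in $\Lc$, and that $j(\hat l_\sigma)\to j(\ovl)$. The tracking terms converge, so $\Vert\hat l_\sigma\Vert_\Lc\to\Vert\ovl\Vert_\Lc$ and the convergence in $\Lc$ is strong. The constraint $\Vert\hat l-\ovl\Vert_\Lc\le\rho$ is thus inactive for small $\sigma$, and $l_\sigma$ is a local minimizer.
\end{proof}

\section{Examples}

\subsection{Material laws}
Let $K\subset\R^n$ be nonempty, closed, convex and semialgebraic. The projection $\Pi_K$ is nonexpansive and is defined by a first-order formula. Hence the viscous flow rule
\[f(\varphi,d)=\frac1\delta(y-\Pi_Ky),\qquad y=\beta(\varphi-d),\quad\delta>0,\]
satisfies Assumption \ref{ass:setting}. The choice $K=(-\infty,r]$ gives \eqref{eq:max}. In the space of symmetric matrices one may take the yield sets of von Mises, Tresca, Drucker--Prager and Mohr--Coulomb, or any nonempty finite intersection of them. The set of matrices with largest eigenvalue at most $r$ gives a tensor-valued damage law, in which $\max$ is replaced by the positive part of a matrix. Theorem \ref{thm:main} likewise applies to ordered eigenvalues of symmetric matrices, to singular values, and to proximal maps of proper, lower semicontinuous, convex semialgebraic functions.

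\subsection{Viscoplasticity}
The regularity result does not depend on the smoothing effect of the gradient enhancement. Consider
\[-\operatorname{div}\Sigma=l,\qquad\Sigma=\mathbb C(\nabla^{\mathrm{sym}}u-\mathbb Bd),\qquad\partial_td=f(\Sigma,d),\]
with $u=0$ on $\partial\Omega$ and $d(0)=d_0$. Here $\mathbb C$ is a constant symmetric positive definite elasticity tensor, and the linear map $\mathbb B$ assigns the plastic strain to the internal variables $d$.

\begin{corollary}
Let $\Omega$ be a bounded smooth domain, let $f$ be tame and Lipschitz, and let $1\le s<\frac32$. If $d_0\in H^s(\Omega)$ and $l\in L^2(I;H^{s-1}(\Omega))$, then
\[d\in H^1(I;H^s(\Omega)),\qquad\Sigma\in L^2(I;H^s(\Omega)),\qquad u\in L^2(I;H^{1+s}(\Omega)).\]
\end{corollary}
\begin{proof}
By Korn's inequality, elliptic regularity and interpolation, the solution operator of the Dirichlet problem of elasticity maps $H^{-1}$ to $H^1_0$ and $H^{s-1}$ to $H^{s+1}$. Thus $\Sigma=\mathcal Kd+g$, where $\mathcal K$ is bounded on $L^2$ and on $H^s$, and $g\in L^2(I;H^s(\Omega))$. Proposition \ref{prop:ode} gives the regularity of $d$, and that of $\Sigma$ and $u$ follows.
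\end{proof}

\subsection{Sharpness}
Theorem \ref{thm:main} fails at $s=1+\frac1p$ already for $F(u)=|u|$, see \cite{BM91,RS96}. The same barrier occurs in the coupled system, as a construction like the second example of \cite{HR20} shows. Take the law \eqref{eq:max} with $r>0$, let $d_0=0$, and suppose $0\in\Omega$. Choose $\varphi\in C_c^\infty(\Omega)$, constant in time, with $\varphi=\frac r\beta+x_1$ near the origin. Then
\[d(t)=(1-e^{-\beta t/\delta})\max\{\varphi-\tfrac r\beta,0\}\]
solves the system with the load $l=-\alpha\Delta\varphi+\beta(\varphi-d)\in H^1(I;L^2(\Omega))$. For $t>0$ the derivative $\partial_1d(t)$ jumps across $\{x_1=0\}$, so $d(t)\notin H^{\frac32}(\Omega)$.

Finally, tameness cannot simply be omitted. The function $F(y)=\sum_{k\ge1}k^{-2}2^{-k}\sin(2^ky)$ is Lipschitz and $C^1$. Its Fourier coefficients show that it is not in $H^s_{\mathrm{loc}}(\R)$ for any $s>1$. Hence $F(u)$ lies in no $H^s(\R^N)$ with $s>1$ if $u\in C_c^\infty(\R^N)$ equals $x_1$ on $(-2\pi,2\pi)^N$. We do not know whether Theorem \ref{thm:main} holds in o-minimal structures that are not polynomially bounded.

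\end{document}
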